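# The Limits of Exact Inference for Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for bandit data are usually designed to have the nominal Type-1 error whichever algorithm collected the data. We call such tests *exact*. The Batched OLS (BOLS) estimator gives an asymptotically exact test by comparing arms only within batches, and it is also robust to a non-stationary baseline. We show that with three or more arms the first property forces the second. Every test that is exact in stationary environments remains exact when the nuisance parameters drift. This holds in finite samples for general reward distributions, and asymptotically for local drift when the clipping level vanishes. We give a necessary and sufficient condition for this phenomenon in linear bandits. We then find the power envelope of asymptotically exact tests, for any clipping level and any path of action selection probabilities, and construct a test that attains it. Under vanishing clipping the envelope is set by the sum of the within-batch informations, which can be arbitrarily smaller than the pooled information. For example, after ε-greedy with vanishing ε, no exact test is more powerful than the z-test on the first batch alone.

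## 1 Introduction

An analyst of a bandit experiment typically has a log of actions, rewards and action selection probabilities. The rule that produced the log is often known less well, since algorithms are retuned and arms are withdrawn while a study runs. Much of the literature therefore seeks central limit theorems that hold for *every* algorithm that explores enough. The resulting tests have a rejection probability under the null that converges to the nominal level, whatever the algorithm.

Consider a course that compares three teaching strategies. Suppose the algorithm favors strategy 1 in the autumn and strategy 0 in the spring. Many students receive each strategy, but few receive them at the same time. If the student population is stable, the pooled difference in means is precise. However, Zhang, Janson and Murphy [1] showed that this estimator need not be asymptotically normal on bandit data. Their BOLS estimator restores normality by standardizing each batch separately. It gains robustness to a changing baseline, but gives up all comparisons across batches.

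It is natural to think that an analyst who assumes stationarity could keep exactness and recover those comparisons. We determine when, and to what extent, this is possible.

**Our first contribution is to prove that exactness under all algorithms implies exactness under non-stationarity.** The implication holds whenever the algorithm is free to stop collecting information about the nuisance parameters. This covers bandits with three or more arms, two-arm bandits with stratified contexts, and experiments that may stop early. Theorem 1 is the finite-sample statement. Theorem 2 is the asymptotic statement, for any number of batches, and Corollary 3 shows that its condition is necessary. *Robustness to non-stationarity therefore costs no power in these settings, because every exact test already has it.*

**Our second contribution is the power envelope of exact tests.** Let $N_{t,a}$ be the number of pulls of arm $a$ in batch $t$. With three or more arms and vanishing clipping, Theorem 3 shows that the information available to an exact test is

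$$\sum_{t}\frac{N_{t,0}N_{t,1}}{N_{t,0}+N_{t,1}}\qquad\text{rather than}\qquad\frac{(\sum_tN_{t,0})(\sum_tN_{t,1})}{\sum_t(N_{t,0}+N_{t,1})}.$$

A weighted BOLS test attains this bound. Theorem 4 gives the envelope for arbitrary clipping, at every level and every local alternative, together with a test that attains it. Neither bound restricts the form of the test.

## 2 Related Work

**Inference for General Algorithms** BOLS [1], adaptive weighting [2] and online debiasing [3, 4] obtain asymptotic normality from martingale central limit theorems. These works construct particular procedures. The minimax lower bound of [4] concerns worst-case mean squared error. We bound the power of all exact tests at each design, including non-adaptive designs.

**Efficiency Bounds and Optimal Tests** Existing efficiency bounds for adaptive experiments are expressed through pooled information or average propensities [5, 6, 7, 8]. They are attained when the design is stable. Our results show that a test which must also be exact under unstable algorithms generally cannot attain them.

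Hirano and Porter [9] and Adusumilli [10] derive power envelopes for one given algorithm. The closest impossibility result is due to Chen and Andrews [11]. They require validity *conditional* on the realized design and on an adaptively chosen target, and show that without further restrictions only the last batch is usable. We have a fixed target and require only unconditional exactness, so our class contains BOLS.

**Adaptive Clinical Trials** The conditional error principle [12, 13] and combination tests [14, 15] give sufficient conditions for a flexible trial to keep its level. With nuisance parameters the conditional error is generally unknown, which is a recognized difficulty [16]. We prove a converse: under our condition, the conditional error of an exact test *cannot* depend on the nuisance parameters. Time trends have been studied as a separate threat to adaptive trials [17], and our results connect the two concerns.

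**Techniques** A process that is a martingale under several laws remains one when those laws are spliced together over time. Ramdas et al. [18] exploit this under the name fork-convexity, and it is the last step of Theorem 1. Our power bounds use the composition inequality for Gaussian testing problems from differential privacy [19, 20]. The new step is to combine these tools with a comparison between algorithms that share a past but have different futures.

## 3 Problem Formulation

**Setup and Notation** There are $T$ batches of size $n$, and $N=nT\to\infty$. An algorithm $\mathcal A$ is a sequence of measurable maps that choose a policy $\pi_t$ from the history $H_{t-1}$. The history records all past policies, contexts, actions and rewards. Given $H_{t-1}$, the $n$ context–action pairs of batch $t$ are i.i.d., with a law determined by $\pi_t$. Each pair defines a feature vector $X_{t,i}\in\mathbb R^p$ with $|X_{t,i}|\le1$, and the reward is

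$$R_{t,i}=X_{t,i}^\top\theta_t+\epsilon_{t,i}.$$

Let $J(\pi)=\mathbb E[XX^\top]$ under policy $\pi$. The margin is $c^\top\theta_t$ for a fixed $c\ne0$, and the null space is $\Theta_0=\{v:c^\top v=0\}$. In a $K$-arm bandit, $X$ is the indicator vector of the arm, $J(\pi)=\mathrm{diag}(\pi)$, and the margin is the mean of arm 1 minus the mean of arm 0.

Fix $\theta^\circ\in\Theta_0$. For $h=(h_1,\dots,h_T)$, we write $\mathbb P_h^{\mathcal A}$ for the law of the data when $\theta_t=\theta^\circ+h_t/\sqrt N$. A single vector $h$ denotes the stationary case $h_t\equiv h$. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Condition 1 (Gaussian errors).** The errors are i.i.d. $\mathcal N(0,1)$, independent of the past and of the current contexts and actions.

A test that is exact over a larger class of error distributions is in particular exact under Condition 1, so our bounds apply to it.

**Clipping** Algorithms must choose from a set $\Pi_N$ of permitted policies. We assume these sets are nondecreasing in $N$ and let $\Pi=\bigcup_N\Pi_N$. In the main examples $\Pi_N$ contains the policies that give every arm probability at least $\varepsilon_N$. We say that clipping *vanishes* if $\varepsilon_N\to0$, however slowly. This includes the polynomially decaying rates of [1].

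**Exact Tests** A test is a function $\psi_N(H_T)\in[0,1]$, giving the probability of rejection. It may use the whole log, but the same function must serve for every algorithm.

**Definition 1.** The tests $\psi_N$ are *asymptotically exact* at level $\alpha\in(0,1)$ if, for every $g\in\Theta_0$,

$$e_N(g):=\sup_{\mathcal A}\big|\mathbb E_g^{\mathcal A}\psi_N-\alpha\big|\to0 .$$

The definition involves only stationary nulls. Any studentized estimator that is asymptotically normal under all sequences of clipped algorithms, locally uniformly in $\theta$, gives such a test. So does any confidence set whose coverage converges to $1-\alpha$ in the same sense. Allowing algorithms to randomize privately does not change the definition, since those are mixtures.

## 4 Exactness Implies Robustness to Non-Stationarity

### 4.1 Exact Tests in Finite Samples

The mechanism does not depend on the linear model, so in this subsection we work more generally. Let the null hypothesis $\mathcal V$ be any set of environments. In environment $\nu$, a batch collected with policy $\pi$ has law $P_{\nu,\pi}$. Assume that, for each $\pi$, these laws are mutually absolutely continuous.

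Call $\nu$ and $\nu'$ *linked* if $P_{\nu,\pi}=P_{\nu',\pi}$ for some permitted $\pi$. In a *drifting null*, batch $t$ uses an environment $\nu_t\in\mathcal V$. Here $\nu_t$ may be any measurable function of $H_{t-1}$ with countably many values.

**Theorem 1 (Exactness implies robustness).** *Suppose any two members of $\mathcal V$ are joined by a finite chain of links within $\mathcal V$. For a test $\psi$ the following are equivalent.*

*(a) $\mathbb E^{\mathcal A}_\nu\psi=\alpha$ for every algorithm and every stationary $\nu\in\mathcal V$.*

*(b) For every algorithm there are statistics $m_t(H_t)\in[0,1]$, not depending on $\nu$, such that $m_0=\alpha$, $m_T=\psi$, and $\mathbb E_\nu[m_t\mid H_{t-1}]=m_{t-1}$ almost surely for all $t$ and all $\nu\in\mathcal V$.*

*(c) $\psi$ rejects with probability $\alpha$ for every algorithm and every drifting null.*

The idea is as follows. An algorithm may change course on any event. Exactness therefore forces the conditional rejection probability to be the same for all continuations of the experiment. If one continuation cannot tell $\nu$ from $\nu'$, this probability is the same under both. The proof is in Appendix A.

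With $K\ge3$ arms and no clipping, the theorem applies to *any* hypothesis about the reward distributions $(F_0,F_1)$ of arms 0 and 1. Always playing arm 0 hides any change to the arms $a\ge2$. Always playing arm 2 hides any change to $(F_0,F_1)$.

**Corollary 1.** *Let $K\ge3$, let the reward distributions range over all positive densities on $\mathbb R$, and permit the policies that play a single arm. Let $\psi$ be an exact test of $F_0=F_1$.*

*(a) If policies specify the $n$ actions outright, then $\psi$ is a recursive within-batch permutation test. That is, $m_{t-1}$ almost surely equals the average of $m_t$ over permutations of the rewards of batch $t$ within groups. The units on arms 0 and 1 form one group, and each other arm forms its own.*

*(b) Under an algorithm that never gives positive probability to both arms 0 and 1 in one batch, the power of $\psi$ equals $\alpha$ at every alternative.*

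Part (b) covers every deterministic algorithm with $n=1$, such as UCB, however often it pulls the two arms.

### 4.2 Asymptotically Exact Tests under Clipping

We return to the model of Section 3. Under clipping no policy hides a parameter completely, so we use an approximate version of linking.

**Condition 2 (Concealable nuisance).** For every $v\in\Theta_0$,

$$\rho(v):=\inf\Big\{\sum_k\big(v_k^\top J(\pi^k)v_k\big)^{1/2}\ :\ v=\sum_kv_k,\ v_k\in\Theta_0,\ \pi^k\in\Pi\Big\}=0,$$

where the infimum is over finite decompositions.

Condition 2 holds in the following settings (Appendix B).

1. There are $K\ge3$ arms, with or without linear contexts, $c$ involves only arms 0 and 1, and clipping vanishes.
2. There are two arms and at least two context strata, each arm–stratum cell has its own mean, the target is the average treatment effect, and clipping vanishes.
3. The algorithm may stop enrolling units.

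It fails under fixed clipping, and for the two-arm bandit with no contexts and a fixed horizon. Section 5.2 treats these cases.

A sequence $g_t\in\Theta_0$ is a *local drift* if either of the following holds.

- $T$ is bounded, and the $g_t$ are uniformly bounded functions of $H_{t-1}$.
- $T$ is arbitrary, and $g_t=g(t/T)$ for a fixed piecewise continuous $g$ with one-sided limits.

The second case includes fully sequential algorithms, for which $n=1$.

**Theorem 2 (Asymptotic exactness implies robustness).** *Assume Conditions 1 and 2. If $\psi_N$ is asymptotically exact, then for every local drift $g$,*

$$\sup_{\mathcal A}\big|\mathbb E^{\mathcal A}_g\psi_N-\alpha\big|\to0 .$$

The action selection probabilities need not concentrate. Drift of this size is already enough to bias pooled OLS by a constant number of standard errors.

## 5 The Power Envelope of Exact Tests

### 5.1 Vanishing Clipping

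The information about the margin in one observation from policy $\pi$ is

$$I(\pi)=\min\{v^\top J(\pi)v:\ c^\top v=1\}.$$

It equals $1/(c^\top J(\pi)^{-1}c)$ when $J(\pi)$ is invertible, and $\pi_0\pi_1/(\pi_0+\pi_1)$ in a $K$-arm bandit. Let $v(\pi)$ be a measurable minimizer. Define the *concurrent information*

$$\bar I=\frac1T\sum_{t=1}^TI(\pi_t).$$

The pooled information is the same minimum taken with the average of the matrices $J(\pi_t)$. It is at least $\bar I$. In a $K$-arm bandit with positive probabilities, the two agree only when the ratio $\pi_{t,1}/\pi_{t,0}$ is constant over time.

**Theorem 3 (Concurrent information bound).** *Assume Conditions 1 and 2, and let $\psi_N$ be asymptotically exact. Fix a stationary alternative $h$ with $\Delta=c^\top h>0$. Take any sequence of algorithms for which $h-\Delta v(\pi_t)$ is a local drift. Then for every $x\ge0$,*

$$\limsup_N\Big[\mathbb E_h\psi_N-\mathbb P_h(\bar I>x)\Big]\le\Phi\big(\Delta\sqrt x-z_\alpha\big).$$

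When the matrices $J(\pi)$ are diagonal, $v(\pi)$ can be chosen bounded. For fixed $T$ the theorem then applies to every algorithm.

To attain the bound we do not need Gaussian errors.

**Condition 3 (Moments and exploration).** $T$ is fixed and $n\inf_{\pi\in\Pi_N}\lambda_{\min}(J(\pi))\to\infty$. Given the past and the current contexts and actions, the errors in a batch are independent, with mean zero, common variance $\sigma^2>0$ and uniformly bounded fourth moments.

Let $\hat\theta_t$ be the OLS estimator from batch $t$, and let $\hat\sigma^2$ be the mean squared residual of these $T$ fits. Put $\hat J_t=n^{-1}\sum_iX_{t,i}X_{t,i}^\top$. The BOLS z-scores are

$$Z_t=\frac{\sqrt n\,c^\top\hat\theta_t}{\hat\sigma\,(c^\top\hat J_t^{-1}c)^{1/2}}.$$

The next result is a small extension of [1], using the weighted combination of [15].

**Proposition 1 (Weighted BOLS attains the bound).** *Assume Condition 3 and fix constants with $\sum_tw_t^2=1$. The test that rejects when $\sum_tw_tZ_t>z_\alpha$ is asymptotically exact. Suppose also that Condition 1 holds and $I(\pi_t)\to I_t$ in probability, for constants $I_t$ that are not all zero. Then with $w_t\propto\sqrt{I_t}$ the power converges to $\Phi\big(\Delta(T^{-1}\sum_tI_t)^{1/2}-z_\alpha\big)$.*

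**Corollary 2 (Greedy algorithms).** *Assume Condition 1, $K\ge3$, fixed $T$ and vanishing clipping. Suppose the first batch is uniform and each later batch gives one arm probability $1-o(1)$. Then every asymptotically exact test satisfies*

$$\limsup_N\mathbb E_h\psi_N\le\Phi\big(\Delta/\sqrt{2KT}-z_\alpha\big),$$

*which is the limiting power of the z-test on the first batch alone.*

This follows from Theorem 3, because the uniform policy has $I=1/(2K)$ and every policy has $I(\pi)\le\min(\pi_0,\pi_1)$. It covers ε-greedy and clipped UCB, even when their later batches pull both arms a number of times proportional to $n$.

Conservative tests escape the bound. Let $N_a=\sum_tN_{t,a}$. Under Condition 1, the sum of the errors on one arm is sub-Gaussian with variance proxy $N$, for any algorithm. Hence the test that rejects when the pooled difference in means exceeds $\sqrt{2N\log(4/\alpha)}\,(N_0^{-1}+N_1^{-1})$ has level at most $\alpha$. Its power tends to one as $\Delta$ grows whenever both arms receive a fixed share of the pulls. *This remains true when $\bar I\to0$, in which case every exact test is powerless.*

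### 5.2 Arbitrary Clipping

Without Condition 2, forced exploration allows an exact test to pool to a limited extent. We now find that extent exactly.

Let $T$ be fixed and write $\|v\|_\pi=(v^\top J(\pi)v/T)^{1/2}$. Define seminorms on $\Theta_0$ by $\rho_T=0$ and

$$\rho_{t-1}(v)=\inf\Big\{\sum_k\big(\|v_k\|_{\pi^k}^2+\rho_t(v_k)^2\big)^{1/2}\ :\ v=\sum_kv_k,\ v_k\in\Theta_0,\ \pi^k\in\Pi\Big\}.\tag{1}$$

Informally, $\rho_t(v)$ measures how much the batches after $t$ are guaranteed to reveal about the nuisance direction $v$. Note that $\rho_{T-1}=\rho/\sqrt T$.

Fix a path of policies $\pi^\circ_1,\dots,\pi^\circ_T\in\Pi$ and non-random vectors $h_1,\dots,h_T\in\mathbb R^p$. For $g_1,\dots,g_T\in\Theta_0$, set $d_T=\|h_T-g_T\|_{\pi_T^\circ}$ and

$$d_t=\Big(\|h_t-g_t\|_{\pi^\circ_t}^2+\big[\rho_t(g_{t+1}-g_t)+d_{t+1}\big]^2\Big)^{1/2},\qquad d^\star(h)=\inf_{g_1,\dots,g_T}d_1.\tag{2}$$

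Thus $d^\star$ is a distance from $h$ to a drifting null, where each change in the null is charged according to $\rho_t$.

**Theorem 4 (Power envelope of exact tests).** *Let $T$ be fixed.*

*(a) Assume Condition 1. If $\psi_N$ is asymptotically exact and the algorithms satisfy $J(\pi_t)\to J(\pi_t^\circ)$ in probability for each $t$, then*

$$\limsup_N\mathbb E_h\psi_N\le\Phi\big(d^\star(h)-z_\alpha\big).$$

*(b) Assume Condition 3. There is a test that is asymptotically exact for all errors satisfying that condition. Under Condition 1 it attains the bound in (a) whenever the algorithm plays $\pi^\circ$ with probability tending to one. A single test does so for all stationary alternatives with $c^\top h>0$.*

The test in (b) uses a linear combination of the batch estimators $\hat\theta_t$, plus independent Gaussian noise. Its coefficients are computed one batch at a time from the matrices $J(\pi_t)$ (Appendix D).

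Since the $h_t$ are arbitrary, Theorem 4 also covers margins that change over time. When all $h_t$ lie in $\Theta_0$, it gives the largest Type-1 error that an exact test can have under drift. This yields a converse to Theorem 2.

**Corollary 3 (Condition 2 is necessary).** *Assume Conditions 1 and 3 and $T\ge2$. Every asymptotically exact test remains so under every local drift if and only if Condition 2 holds.*

### 5.3 The Envelope for Multi-Arm Bandits

Suppose the clipping levels decrease to $\varepsilon\ge0$. The smallest total probability that arms 0 and 1 can receive is

$$q=1\ \text{ if }K=2,\qquad q=2\varepsilon\ \text{ if }K\ge3.$$

For the path $\pi^\circ$, let $s_t=\pi^\circ_{t,0}+\pi^\circ_{t,1}$, $r_t=\pi^\circ_{t,1}/s_t$ and $I_t=I(\pi_t^\circ)$.

**Corollary 4.** *For a stationary alternative with margin $\Delta>0$, we have $d^\star=\Delta\min_{x\in\mathbb R^T}\tilde d_1$, where*

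$$\tilde d_t^{\,2}=\frac{I_t+s_t(x_t-r_t)^2}{T}+\Big[\sqrt{q(1-t/T)}\,|x_{t+1}-x_t|+\tilde d_{t+1}\Big]^2\tag{3}$$

*and the bracket is zero for $t=T$. If $K=2$, then $(d^\star/\Delta)^2$ equals the pooled information. If $K\ge3$, then*

$$\sqrt{\bar I}\ \le\ d^\star/\Delta\ \le\ \sqrt{\bar I}+\sqrt{2\varepsilon}\sum_{t<T}|r_{t+1}-r_t|.$$

With two arms, exactness therefore costs nothing at a prespecified path. The availability of a third arm changes the answer, even on paths that hardly use it.

## 6 Numerical Example

Take $K=3$ and $T=2$, with $\pi_1^\circ=(0.05,0.9,0.05)$ and $\pi_2^\circ=(0.9,0.05,0.05)$. This is the course example from the introduction. For the clipping levels below, the minimizing $x_1$ and $x_2$ in (3) differ, and the minimum is given by

$$2\,(d^\star/\Delta)^2=I_1+\frac{\big(\sqrt q\,|r_1-r_2|+\sqrt{I_2(1-q/s_2)}\big)^2}{1+q/s_1}.$$

The data have the same distribution in every row of the table. Only the class of algorithms under which the test must be exact changes.

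| Exactness required under | Information $(d^\star/\Delta)^2$ | Best power ($\Delta=5$, $\alpha=0.05$) |
|---|---|---|
| This design only (pooled z-test) | 0.238 | 0.79 |
| All algorithms, $\varepsilon=0.05$ | 0.132 | 0.57 |
| All algorithms, $\varepsilon=0.01$ | 0.081 | 0.41 |
| All algorithms, $\varepsilon=0.001$ | 0.057 | 0.32 |
| All algorithms, vanishing clipping (BOLS) | 0.047 | 0.29 |

BOLS is optimal in the last row. A guaranteed clipping level of 0.05 lets the test of Theorem 4 use almost three times as much information.

## 7 Discussion

When an algorithm can stop measuring the nuisance parameters, exactness under adaptivity and exactness under non-stationarity are the same requirement. An analyst who wants to compare arms across batches then has three options: use knowledge of the algorithm, accept a conservative test, or rely on a fixed clipping level. Theorem 4 gives the exact value of the third option.

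Our envelope is pointwise in the path of policies, and the test that attains it depends on that path. For algorithms whose probabilities do not concentrate, Theorems 2 and 3 still apply, but we do not identify the most powerful exact test. That question remains open.

## Broader Impact

These results bear on the use of non-concurrent controls in platform trials and online experiments. They show that keeping the compared arms active at the same time can matter for inference even when there is no time trend.

## A Exact Tests in Finite Samples

Let $M_t^{\nu,\mathcal A}(H_t)$ be the rejection probability obtained by running the remaining batches from the history $H_t$, with algorithm $\mathcal A$ in environment $\nu$. It is defined for every history and is a version of $\mathbb E_\nu^{\mathcal A}[\psi\mid H_t]$. We drop $\mathcal A$ when it is fixed.

**Lemma 1 (Switching).** *Suppose $|\mathbb E_\nu^{\mathcal B}\psi-\alpha|\le e$ for all algorithms $\mathcal B$. If $\mathcal A$ and $\mathcal A'$ agree through batch $t$, then*

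$$\mathbb E_\nu\big|M_t^{\nu,\mathcal A}-M_t^{\nu,\mathcal A'}\big|\le2e.$$

**Proof:** Let $E=\{M_t^{\nu,\mathcal A}>M_t^{\nu,\mathcal A'}\}$, an event determined by $H_t$. Define two algorithms that follow $\mathcal A$ through batch $t$. The first continues as $\mathcal A$ on $E$ and as $\mathcal A'$ off $E$. The second does the opposite. Their rejection probabilities are the expectations of the maximum and the minimum of $M_t^{\nu,\mathcal A}$ and $M_t^{\nu,\mathcal A'}$. Both are within $e$ of $\alpha$. ∎

**Proof of Theorem 1:** Clearly (c) implies (a). Now fix $\mathcal A$. The laws of $H_t$ under all stationary and drifting nulls have the same null sets. This follows by induction on $t$, because the conditional laws of each batch are mutually absolutely continuous.

*(a) implies (b).* Let $\nu$ and $\nu'$ be linked by $\pi$. Let $\mathcal A'$ follow $\mathcal A$ through batch $t$ and play $\pi$ afterwards. Then $M_t^{\nu,\mathcal A'}=M_t^{\nu',\mathcal A'}$ at every history. Applying Lemma 1 with $e=0$, once to $\nu$ and once to $\nu'$, gives

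$$M_t^{\nu,\mathcal A}=M_t^{\nu,\mathcal A'}=M_t^{\nu',\mathcal A'}=M_t^{\nu',\mathcal A}\quad\text{almost surely.}$$

By chaining links, $M_t^\nu=M_t^{\nu'}$ almost surely for any $\nu,\nu'\in\mathcal V$. Fix $\nu^*\in\mathcal V$ and set $m_t=M_t^{\nu^*}$. For every $\nu$, the process $m_t$ agrees almost surely with the $\mathbb P_\nu$-martingale $M_t^\nu$. This gives (b).

*(b) implies (c).* A drifting null takes countably many values $\nu$. So outside a single null set, $\int m_t\,dP_{\nu,\pi_t}=m_{t-1}$ holds for all of them. Hence $m_t$ is a martingale under the drifting null, and $\mathbb E\psi=m_0=\alpha$. ∎

**Proof of Corollary 1:** (a) Choose a countable set of positive densities that is dense in $L^1$ among all densities. For almost every $H_{t-1}$, the identity $\int m_t\,dP_{\nu,\pi_t}=m_{t-1}$ holds for all nulls $\nu$ built from this set. Since $m_t$ is bounded, it extends to all null densities. The order statistics of independent samples from unrestricted densities are sufficient and complete [21, Section 5.8]. So the conditional expectation of $m_t$ given the order statistics of each group equals $m_{t-1}$. That conditional expectation is the permutation average.

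(b) Fix an alternative $(F_0,F_1,F_2,\dots)$. Let $\nu_t=(F_0,F_0,F_2,\dots)$ if $\pi_t$ gives arm 1 probability zero, and $\nu_t=(F_1,F_1,F_2,\dots)$ otherwise. This drifting null generates the same law for the data as the alternative. Apply Theorem 1(c). ∎

## B Robustness and the Concurrent Information Bound

For $\mu\ge0$ define $G_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$ on $[0,1]$, with $G_\mu(0)=0$ and $G_\mu(1)=1$. This function is increasing and uniformly continuous. It satisfies

$$G_\mu\circ G_{\mu'}=G_{\mu+\mu'},\qquad|G_\mu-G_{\mu'}|\le|\mu-\mu'|,\qquad G_\mu(\alpha)=\Phi(\mu-z_\alpha).$$

The next lemma collects known facts. Part (c) is the composition inequality of [19, 20].

**Lemma 2 (Gaussian comparisons).** *Let $P$ and $Q$ be laws of a finite sequence of observations. Suppose each observation either has the same conditional law under both, or is conditionally $\mathcal N(u_j,1)$ under $Q$ and $\mathcal N(u_j+\delta_j,1)$ under $P$. Here $u_j$ and $\delta_j$ are functions of the past. Let $V=\sum_j\delta_j^2$, and let $f$ be a statistic with values in $[0,1]$.*

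*(a) If $V\le D^2$ always, then $\mathbb E_Pf\le e^{D^2/2}(\mathbb E_Qf)^{1/2}$.*

*(b) $|\mathbb E_Pf-\mathbb E_Qf|\le\frac12(\mathbb E_PV)^{1/2}$.*

*(c) For every $\mu\ge0$, $\ \mathbb E_Pf\le G_\mu(\mathbb E_Qf)+P(V>\mu^2)$.*

**Proof:** The likelihood ratio is $\Lambda=\exp(\sum_j\delta_j\xi_j-V/2)$, where the $\xi_j$ are conditionally standard normal under $Q$.

For (a), note that $\Lambda^2=e^V\exp(2\sum_j\delta_j\xi_j-2V)$. Hence $\mathbb E_Q\Lambda^2\le e^{D^2}$, and the Cauchy–Schwarz inequality applies. For (b), use Pinsker's inequality and $\mathrm{KL}(P\|Q)=\mathbb E_PV/2$.

For (c), let $\tilde\delta_j=\delta_j\mathbf 1\{\sum_{k\le j}\delta_k^2\le\mu^2\}$. Append one more independent standard normal variable, with a coefficient chosen so that $\sum_j\tilde\delta_j^2=\mu^2$ always. Let $S=\sum_j\tilde\delta_j\xi_j$. Then $\mathbb E_Qe^{sS-s^2\mu^2/2}=1$ for all real $s$, so $S\sim\mathcal N(0,\mu^2)$ under $Q$.

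On $\{V\le\mu^2\}$, averaging $e^{S-\mu^2/2}$ over the appended variable gives $\Lambda$. Therefore

$$\mathbb E_P\big[f\mathbf 1\{V\le\mu^2\}\big]\le\mathbb E_Q\big[fe^{S-\mu^2/2}\big]\le G_\mu(\mathbb E_Qf),$$

where the last step is the Neyman–Pearson lemma. ∎

To compare $\mathbb P_h$ and $\mathbb P_{h'}$ under one algorithm, we take $\delta_{t,i}=X_{t,i}^\top(h_t-h_t')/\sqrt N$. Then $V\le\max_t|h_t-h_t'|^2$. By part (a), all bounded local environments are mutually contiguous, uniformly over algorithms.

**Proof of Theorem 2:**

*Step 1: the conditional error is asymptotically free of the nuisance.* We show that for fixed $g,g'\in\Theta_0$,

$$\sup_{\mathcal A}\max_t\ \mathbb E_0^{\mathcal A}\big|M_t^{g,\mathcal A}-M_t^{g',\mathcal A}\big|\to0.\tag{4}$$

Fix $\eta>0$. By Condition 2 there are points $g=g^0,g^1,\dots,g^L=g'$ in $\Theta_0$ and policies $\pi^1,\dots,\pi^L\in\Pi$ such that the differences $v_k=g^k-g^{k-1}$ satisfy

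$$\sum_k\big(v_k^\top J(\pi^k)v_k\big)^{1/2}\le\eta.$$

For large $N$ all these policies are permitted. Let $\mathcal A^k$ follow $\mathcal A$ through batch $t$ and then play $\pi^k$. Lemma 2(b), applied conditionally on $H_t$, gives

$$\big|M_t^{g^k,\mathcal A^k}-M_t^{g^{k-1},\mathcal A^k}\big|\le\tfrac12\big(v_k^\top J(\pi^k)v_k\big)^{1/2}.$$

For $u\in\{g^{k-1},g^k\}$, Lemmas 1 and 2(a) give

$$\mathbb E_0\big|M_t^{u,\mathcal A^k}-M_t^{u,\mathcal A}\big|\le e^{|u|^2/2}\sqrt{2e_N(u)}\to0 .$$

Summing over $k$, the limit superior in (4) is at most $\eta/2$. This proves (4).

*Step 2: simple drifts.* Fix a finite set $\Gamma\subset\Theta_0$ and an integer $m$. Let $0=t_0\le\dots\le t_m=T$ be non-random. Suppose the drift equals $\gamma_j\in\Gamma$ on batches $t_{j-1}+1,\dots,t_j$, where $\gamma_j$ is a function of $H_{t_{j-1}}$. Call the resulting law $Q$.

Given $H_{t_{j-1}}$, block $j$ is generated by the stationary environment $\gamma_j$. Hence $\mathbb E_QM_{t_j}^{\gamma_j}=\mathbb E_QM_{t_{j-1}}^{\gamma_j}$. Since $M_T^{\gamma_m}=\psi_N$, telescoping gives

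$$\big|\mathbb E_Q\psi_N-M_0^{\gamma_1}\big|\le\sum_{j=1}^{m-1}\mathbb E_Q\big|M_{t_j}^{\gamma_{j+1}}-M_{t_j}^{\gamma_j}\big|\le\sum_{j=1}^{m-1}\sum_{g,g'\in\Gamma}\mathbb E_Q\big|M_{t_j}^{g}-M_{t_j}^{g'}\big|.$$

The right side tends to zero uniformly over algorithms, by (4) and Lemma 2(a). Also $|M_0^{\gamma_1}-\alpha|\le\max_{g\in\Gamma}e_N(g)\to0$.

*Step 3: approximation.* Every local drift is uniformly within $\eta$ of a simple drift, with $\Gamma$ and $m$ not depending on $N$. If $T$ is bounded, round each $g_t$ to a finite grid in $\Theta_0$. Otherwise approximate the function $g$ by a step function. By Lemma 2(b), the approximation changes the rejection probability by at most $\eta/2$. Let $\eta\to0$. ∎

**Proof of Theorem 3:** The vectors $g_t=h-\Delta v(\pi_t)$ lie in $\Theta_0$ and form a local drift. By Theorem 2, $\mathbb E_g\psi_N\to\alpha$.

In the comparison of $\mathbb P_h$ with $\mathbb P_g$,

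$$V=\frac{\Delta^2}N\sum_{t,i}\big(X_{t,i}^\top v(\pi_t)\big)^2 .$$

Each square is bounded and has conditional mean $I(\pi_t)$. So $V-\Delta^2\bar I$ is a sum of martingale differences with total variance $O(1/N)$. For $\eta>0$, Lemma 2(c) with $\mu=\Delta\sqrt x+\eta$ yields

$$\mathbb E_h\psi_N\le G_\mu(\alpha)+\mathbb P_h(\bar I>x)+o(1).$$

Let $\eta\to0$. ∎

For the remark after Theorem 3, suppose $J$ is diagonal. If $J_{jj}=0$ for some $j$ with $c_j\neq0$, take $v=e_j/c_j$. Otherwise take $v_j$ proportional to $c_j/J_{jj}$ where $c_j\ne0$, and zero elsewhere. The terms $c_jv_j$ are then nonnegative and sum to one, so $|v_j|\le1/|c_j|$.

**Verification of Condition 2:** The function $\rho$ is a seminorm. It therefore suffices to span $\Theta_0$ by vectors $v$ with $\inf_{\pi\in\Pi}v^\top J(\pi)v=0$.

1. Split $v\in\Theta_0$ into its part on arms 0 and 1 and its part on the other arms. Both parts lie in $\Theta_0$. For the first use policies approaching "always arm 2", and for the second use policies approaching "always arm 0".
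2. Index the coordinates by arm–stratum cells, so that every $c_j$ is nonzero. For cells $j,k$ in different strata, use $v=e_j/c_j-e_k/c_k$ and policies that nearly avoid both cells. These pairs form a connected graph on the cells, so the vectors span $\Theta_0$.
3. A policy that enrolls nobody has $J=0$.

## C The Power Envelope: Upper Bound

Fix a sequence of algorithms. For statistics with values in $[0,1]$, write $f\lesssim f'$ if $(f-f')_+\to0$ in probability. By contiguity, it does not matter which bounded local environment is used. The relation is transitive and is preserved by each $G_\mu$.

Let $\mathbb E_u[\,\cdot\mid H_{t-1}]$ denote expectation over batch $t$ with parameter $\theta^\circ+u/\sqrt N$.

**Lemma 3 (One batch).** *Let $f_0,f_1$ be functions of $H_t$ with $f_1\lesssim G_d(f_0)$. Suppose $\|u-u'\|_{\pi_t}\to a$ in probability, where $u,u',a,d$ are fixed. Then*

$$\mathbb E_u[f_1\mid H_{t-1}]\lesssim G_{\sqrt{a^2+d^2}}\big(\mathbb E_{u'}[f_0\mid H_{t-1}]\big).$$

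**Proof:** Consider the environment that equals $u$ in batch $t$ and zero elsewhere. In it, $(f_1-G_d(f_0))_+$ has expectation tending to zero. Hence

$$\mathbb E_u[f_1\mid H_{t-1}]\lesssim\mathbb E_u[G_d(f_0)\mid H_{t-1}].$$

Condition on $H_{t-1}$ and append an independent observation $\xi$ to batch $t$. Let $P$ use $u$ and $\xi\sim\mathcal N(d,1)$. Let $Q$ use $u'$ and $\xi\sim\mathcal N(0,1)$. The statistic $f=\mathbf 1\{\xi>-\Phi^{-1}(f_0)\}$ satisfies

$$\mathbb E_Pf=\mathbb E_u[G_d(f_0)\mid H_{t-1}],\qquad\mathbb E_Qf=\mathbb E_{u'}[f_0\mid H_{t-1}].$$

Here $V=d^2+N^{-1}\sum_i(X_{t,i}^\top(u-u'))^2$, which tends to $d^2+a^2$ in probability. Apply Lemma 2(c) with $\mu=\sqrt{a^2+d^2}+\eta$, and let $\eta\to0$. ∎

**Lemma 4 (Dependence on the nuisance).** *Let $\psi_N$ be asymptotically exact. For every sequence of algorithms, every $t$ and all $g,g'\in\Theta_0$,*

$$M_t^{g'}\lesssim G_{\rho_t(g'-g)}\big(M_t^g\big).$$

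**Proof:** We use backward induction. For $t=T$ both sides equal $\psi_N$.

Assume the claim at $t$ for all sequences of algorithms. Fix $\mathcal A$, a policy $\pi\in\Pi$, and $g,v\in\Theta_0$. Let $\mathcal A'$ follow $\mathcal A$ through batch $t-1$ and then play $\pi$. The induction hypothesis for $\mathcal A'$ and Lemma 3 give

$$M_{t-1}^{g+v,\mathcal A'}\lesssim G_\mu\big(M_{t-1}^{g,\mathcal A'}\big),\qquad\mu=\big(\|v\|_\pi^2+\rho_t(v)^2\big)^{1/2}.$$

By Lemma 1, applied at $g$ and at $g+v$, we may replace $\mathcal A'$ by $\mathcal A$ on both sides. The resulting inequality concerns $\mathcal A$ alone and holds for every $\pi$.

Now take any finite decomposition $g'-g=\sum_kv_k$ and any policies $\pi^k$. Chaining these inequalities adds the values of $\mu$. Taking the infimum in (1) gives the claim at $t-1$. ∎

**Proof of Theorem 4(a):** Fix $g_1,\dots,g_T\in\Theta_0$ and define $d_t$ by (2). We show by backward induction that

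$$M_{t-1}^h\lesssim G_{d_t}\big(M_{t-1}^{g_t}\big),\tag{5}$$

where $M^{g_t}$ refers to the stationary null $g_t$.

For $t=T$, apply Lemma 3 with $f_0=f_1=\psi_N$ and $d=0$. If (5) holds at $t+1$, then Lemma 4 gives

$$M_t^h\lesssim G_{d_{t+1}}\big(M_t^{g_{t+1}}\big)\lesssim G_{d_{t+1}+\rho_t(g_{t+1}-g_t)}\big(M_t^{g_t}\big).$$

Lemma 3 with $u=h_t$ and $u'=g_t$ then gives (5) at $t$.

At $t=1$ we have $M_0^h=\mathbb E_h\psi_N$ and $M_0^{g_1}\to\alpha$. So $\limsup_N\mathbb E_h\psi_N\le G_{d_1}(\alpha)$. Take the infimum over $g_1,\dots,g_T$. ∎

## D The Power Envelope: Attainment and Corollaries

We use the martingale central limit theorem [22, Theorem 2.2]. It states that the sum of a martingale difference array converges in law to $\mathcal N(0,1)$ if its conditional variances sum to $1+o_P(1)$ and the conditional Lindeberg sums are $o_P(1)$.

**Lemma 5.** *Assume Condition 3 and write $J_t=J(\pi_t)$. Under any sequence of algorithms and parameters, $J_t^{-1/2}\hat J_tJ_t^{-1/2}$ tends to the identity and $\hat\sigma\to\sigma$, both in probability.*

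*Let $b_t\in\mathbb R^p$ be determined by $H_{t-1}$ and the features of batch $t$. Let $\tau\in[0,1]$ be determined by the data, and let $\xi$ be an independent standard normal variable. If $\sum_tb_t^\top\hat J_t^{-1}b_t+\tau^2\to1$ in probability, then*

$$\frac{\sqrt n}{\hat\sigma}\sum_tb_t^\top(\hat\theta_t-\theta_t)+\tau\xi\ \xrightarrow{d}\ \mathcal N(0,1).$$

**Proof:** Given $H_{t-1}$, the expected squared Frobenius distance of $J_t^{-1/2}\hat J_tJ_t^{-1/2}$ from the identity is at most

$$n^{-1}\mathbb E\big[\,|J_t^{-1/2}X|^4\mid H_{t-1}\big]\le\frac{p}{n\lambda_{\min}(J_t)}\to0.$$

In particular $n\lambda_{\min}(\hat J_t)\to\infty$ in probability. We may therefore ignore the event that some $\hat J_t$ is singular.

The residual sum of squares differs from $\sum_{t,i}\epsilon_{t,i}^2$ by a nonnegative term with mean at most $Tp\sigma^2$. Hence $\hat\sigma\to\sigma$.

We have $\sqrt n\,b_t^\top(\hat\theta_t-\theta_t)=\sum_i\omega_{t,i}\epsilon_{t,i}$, where $\omega_{t,i}=n^{-1/2}b_t^\top\hat J_t^{-1}X_{t,i}$. These coefficients satisfy

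$$\sum_i\omega_{t,i}^2=b_t^\top\hat J_t^{-1}b_t,\qquad\max_i\omega_{t,i}^2\le\frac{b_t^\top\hat J_t^{-1}b_t}{n\lambda_{\min}(\hat J_t)}=o_P(1).$$

In each batch, reveal all contexts and actions first and then the rewards one at a time. At the end, reveal $\xi$ as a normalized sum of $n$ independent standard normal variables. The terms $\omega_{t,i}\epsilon_{t,i}/\sigma$ and the $n$ terms of $\tau\xi$ form a martingale difference array. Their conditional variances sum to $1+o_P(1)$, and the fourth-moment bound gives the Lindeberg condition.

Finally, $\sum_{t,i}\omega_{t,i}\epsilon_{t,i}=O_P(1)$, so we may replace $\sigma$ by $\hat\sigma$. ∎

**Proof of Proposition 1:** Apply Lemma 5 with $b_t=w_t(c^\top\hat J_t^{-1}c)^{-1/2}c$ and $\tau=0$. Under the null, $b_t^\top\theta_t=0$, so the statistic is asymptotically standard normal. This holds for every sequence of algorithms, which is equivalent to Definition 1.

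Under $\mathbb P_h$ the statistic is shifted by $\Delta\sum_tw_t\sqrt{I_t/T}+o_P(1)$. For the stated weights this converges to $\Delta(T^{-1}\sum_tI_t)^{1/2}$. ∎

**Lemma 6 (Splitting).** *On a finite-dimensional space $U$, let $\ell$ be a linear functional, $A:U\to\mathbb R^p$ a linear map, and $B$ a seminorm. Suppose $|\ell(y)|\le\lambda(|Ay|^2+B(y)^2)^{1/2}$ for all $y$. Then there are $a\in\mathbb R^p$ and $\lambda'\ge0$ such that*

$$|a|^2+\lambda'^2\le\lambda^2\qquad\text{and}\qquad|\ell(y)-a^\top Ay|\le\lambda'B(y)\ \text{ for all }y.$$

**Proof:** Give $\mathbb R^p\times U$ the seminorm $(|w|^2+B(y)^2)^{1/2}$. By the Hahn–Banach theorem, the functional $(Ay,y)\mapsto\ell(y)$ extends to the whole space with norm at most $\lambda$. Write the extension as $a^\top w+\ell'(y)$, and let $\lambda'=\sup_{B(y)\le1}\ell'(y)$. The norm of the extension is $(|a|^2+\lambda'^2)^{1/2}$, and $\ell'=\ell-a^\top A$. ∎

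We always choose the pair that minimizes $|a|^2+\lambda'^2$. The feasible pairs form a closed convex set whose graph is closed in $(\ell,A)$. So the minimizer is unique and is a Borel function of $(\ell,A)$.

**Proof of Theorem 4(b):**

*Step 1: seminorms.* On $U=\mathbb R\times\Theta_0$, define $B_T=0$ and

$$D_t(s,g)=\big(\|sh_t-g\|^2_{\pi_t^\circ}+B_t(s,g)^2\big)^{1/2},$$

$$B_t(s,g)=\inf_{g'\in\Theta_0}\big[\rho_t(g'-g)+D_{t+1}(s,g')\big]\quad(t<T).$$

These are seminorms, and $\inf_gD_1(s,g)=|s|\,d^\star(h)$. Choosing $g'=g$ gives $B_t\le D_{t+1}$. Choosing $g'=0$ gives $B_t(0,g)\le\rho_t(g)$.

*Step 2: coefficients.* Start from $\ell_0(s,g)=s\,d^\star(h)$ and $\lambda_0=1$. Then $|\ell_0|\le\lambda_0D_1$ and $\ell_0(0,\cdot)=0$.

When $\pi_t$ is announced, let $A_t(s,g)=T^{-1/2}J(\pi_t)^{1/2}(sh_t-g)$. We choose $a_t$ and $\lambda_t$ as follows, and set $\ell_t=\ell_{t-1}-a_t^\top A_t$.

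- Suppose $\pi_1,\dots,\pi_t$ agree with $\pi^\circ$. Then $|\ell_{t-1}|\le\lambda_{t-1}D_t$, and we apply Lemma 6 on $U$ with $A_t$ and $B_t$. This gives $|\ell_t|\le\lambda_tB_t$. In particular $|\ell_t(0,g)|\le\lambda_t\rho_t(g)$, and $|\ell_t|\le\lambda_tD_{t+1}$ if $t<T$.
- Otherwise we use only the bound
$$|\ell_{t-1}(0,g)|\le\lambda_{t-1}\rho_{t-1}(g)\le\lambda_{t-1}\big(\|g\|_{\pi_t}^2+\rho_t(g)^2\big)^{1/2}.$$
Lemma 6 on $\{0\}\times\Theta_0$ then gives $|\ell_t(0,g)|\le\lambda_t\rho_t(g)$.

In both cases $|a_t|^2+\lambda_t^2\le\lambda_{t-1}^2$, so $\sum_t|a_t|^2\le1$. Since $\rho_T=0$, the functional $\ell_T$ vanishes on $\{0\}\times\Theta_0$ on every path. Since $B_T=0$, it vanishes on all of $U$ on the path $\pi^\circ$.

Put $b_t=J(\pi_t)^{1/2}a_t$. The last two statements give

$$\sum_tb_t^\top g=0\ \text{ for all }g\in\Theta_0\text{, on every path},\qquad T^{-1/2}\sum_tb_t^\top h_t=d^\star(h)\ \text{ on }\pi^\circ.\tag{6}$$

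*Step 3: the test.* Let $\xi$ be an independent standard normal variable, and reject when

$$W=\frac{\sqrt n}{\hat\sigma}\sum_tb_t^\top\hat\theta_t+\Big(1-\sum_t|a_t|^2\Big)^{1/2}\xi\ >\ z_\alpha .$$

By Lemma 5, $b_t^\top\hat J_t^{-1}b_t=|a_t|^2+o_P(1)$. Hence $W-\hat\sigma^{-1}\sqrt n\sum_tb_t^\top\theta_t$ is asymptotically standard normal under every sequence of algorithms.

Under a stationary null the centering term is zero by (6), so the test is asymptotically exact. Under $\mathbb P_h$ and on the path $\pi^\circ$, the centering term is $d^\star(h)/\hat\sigma$. Under Condition 1 this tends to $d^\star(h)$, which gives the stated power.

For stationary alternatives, fix $e$ with $c^\top e=1$ and build the test for $h_t\equiv e$. Any $h$ with $c^\top h=\Delta>0$ equals $\Delta e$ plus an element of $\Theta_0$. By (2), $d^\star(h)=\Delta d^\star(e)$. By (6), this is also the limiting shift of $W$. ∎

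**Proof of Corollary 3:** Sufficiency is Theorem 2.

Conversely, suppose $\rho(v)>0$ for some $v\in\Theta_0$. Take any path $\pi^\circ$ and the drift $h=(0,\dots,0,v)$. In (2), $d_1$ is at least $\rho_{T-1}(g_T-g_{T-1})$ and at least each $\|h_t-g_t\|_{\pi_t^\circ}$. The matrices $J(\pi_t^\circ)$ are invertible by Condition 3.

If $d^\star(h)$ were zero, a minimizing sequence would have $g_T\to v$ and $g_{T-1}\to0$. This would give $\rho_{T-1}(v)=0$, a contradiction. So $d^\star(h)>0$, and the test of Theorem 4(b) has limiting Type-1 error above $\alpha$ under this drift. ∎

**Proof of Corollary 4:** For $v\in\Theta_0$ we have $v_0=v_1$, so $\|v\|_\pi^2\ge qv_0^2/T$ for every permitted $\pi$. Backward induction in (1) gives

$$\rho_t(v)\ge\sqrt{q(1-t/T)}\,|v_0|.$$

Equality holds when $v$ vanishes on the arms $a\ge2$, by using one-term decompositions.

It is therefore optimal in (2) to let every $g_t$ agree with $h$ on the arms $a\ge2$. On arms 0 and 1, let $g_t$ equal the arm-0 coordinate of $h$ plus $\Delta x_t$. Then

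$$T\|h-g_t\|_{\pi_t^\circ}^2=\Delta^2\big[I_t+s_t(x_t-r_t)^2\big],$$

which gives (3).

Dropping the terms in $q$ and minimizing gives the lower bound $\sqrt{\bar I}$. For the upper bound, take $x_t=r_t$ and repeatedly use

$$\sqrt{a^2+(b+d)^2}\le b+\sqrt{a^2+d^2}\qquad(b,d\ge0).$$

If $K=2$, then $q=s_t=1$. Define

$$f_t(x)=\Big(T^{-1}\sum_{k\ge t}\big[I_k+(x-r_k)^2\big]\Big)^{1/2}.$$

The function $f_{t+1}$ is Lipschitz with constant $\sqrt{1-t/T}$. Backward induction in (3) therefore gives $\tilde d_t\ge f_t(x_t)$, with equality when $x$ is constant. Hence $(d^\star/\Delta)^2=\min_xf_1(x)^2$, which is the pooled information. ∎
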